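\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\uc}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\law}{\operatorname{law}}

\title{On lossless encodings of multivariate memoryless sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when two multivariate memoryless sources with finite alphabets can be transformed into each other by coordinate-wise encodings of blocks of length $n$, if $o(n)$ bits of arbitrary side information are allowed. The result holds for all pairs, and for a class of $k$-tuples that contains all those with full support. A complete invariant consists of the entropy profile and of the mean multiplicities of the prime factors of the joint law of the minimal sufficient statistics. Two sources from this class are equivalent in the above asymptotic sense if and only if they are isomorphic via coordinate-wise stationary codes. For pairs, this is the classification up to Marton's weak asymptotic isomorphy. For the same class, we also determine when one source simulates another, by local randomized encodings and $o(n)$ bits of side information, at the rate given by the data processing inequality.
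\end{abstract}

\maketitle

\section{Introduction}

A multivariate source is usually described by its entropy profile, the list of the entropies of all its sub-vectors. Mat\'u\v{s} \cite{Mat07} showed that coordinate-wise encodings of long i.i.d.\ blocks realize, asymptotically, the convolutions of the profile with modular polymatroids. Kupsa \cite{Kup19} proved that almost all encodings do so, and for every ergodic source. Thus the entropies produced by a typical encoding depend on the source through its profile only.

We ask what else the encodings have to respect. Call two sources asymptotically equivalent if their blocks of length $n$ can be recoded into each other, coordinate by coordinate, with the help of $o(n)$ bits. The problem is to find a complete invariant. For one coordinate it is the entropy, by the asymptotic equipartition property, and Ornstein's theorem \cite{Orn70} gives the same answer for stationary codes of memoryless sources. For two coordinates the profile is not sufficient, as follows from the work of G\'acs and K\"orner \cite{GK73}.

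Stationary isomorphisms of systems with several distinguished factors were considered by Thouvenot \cite{Tho75a,Tho75b}. Marton \cite{Mar81,Mar83} treated memoryless pairs and discovered that they are rigid. In \cite{Mar87} she studied the asymptotic problem for pairs, under the name of weak asymptotic isomorphy. She showed that certain spectral data of the joint distribution are invariant, and that they determine it in many cases. For general families of random variables, asymptotic equivalence is the basic relation in the theory of Matveev and Portegies \cite{MP18}. To the best of our knowledge, no complete invariant has been established, even for pairs. Rigidity results are also known for simulation without communication, for binary sources \cite{BSKW19} and under a security requirement \cite{ANP22,KMN22,BMNP22}. They use Fourier analysis to show that an output letter depends on few input letters. This does not apply directly here, because $o(n)$ bits allow the encoders, for instance, to permute their blocks in a way that depends on all the data.

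Our main results are Theorems \ref{thm:class} and \ref{thm:rate}. They concern memoryless sources that we call regular. All pairs are regular, and so are all $k$-tuples with full support. In Section \ref{sec:core}, such a source is decomposed into a common part, private parts and prime factors. Theorem \ref{thm:class} says that the entropy profile and the multiplicities of the primes form a complete invariant, and that asymptotic equivalence coincides with stationary isomorphism. In other words, only the entropies of the common and private parts matter, whereas the primes can only be moved and renamed. Theorem \ref{thm:rate} characterizes the equality in the data processing bound for the rate at which one source simulates another. Sources with memory, and non-regular sources with three or more coordinates, are not classified here.

The main step of the proof shows that, after conditioning on $o(n)$ nats, an equivalence is close to a map of bounded range on the minimal sufficient statistics. The use of spectra goes back to \cite{Mar87}. We match the eigenfunctions themselves, by a linear map, and we find this map by observing both sources through weak Gaussian channels. Such observations are the tool of stochastic localization, see \cite{Eld20,EM22}.

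\section{Common part, core and prime factors}
\label{sec:core}

Fix $k\geq2$. A \emph{source} is a tuple $X=(X_i)_{i\leq k}$ of finite-valued random variables, and we do not distinguish it from its law $P$. Letters of probability zero are always removed from the alphabets. We write $X_I=(X_i)_{i\in I}$ and $X_{-i}=(X_l)_{l\neq i}$. The entropy profile is $\vec H(X)=(H(X_I))_I$, with natural logarithms. The block of $n$ independent copies of $X$ is denoted by $X^{(n)}$, and the two-sided i.i.d.\ process by $\XX$.

We write $P\cong P'$ if the two laws differ only by a renaming of the letters in each coordinate. The product $P\otimes P'$ is the law of $((X_i,X'_i))_{i\leq k}$ for independent $X$ and $X'$.

A source is \emph{connected} if, for every $i$, no non-constant function of $X_i$ is almost surely a function of $X_{-i}$. It is \emph{regular} if there is a variable $C$, which is a function of each single $X_i$, such that all conditional laws $P_c=P(\cdot|C=c)$ are connected. Every common function of the coordinates is then a function of $C$. So $C$ is unique up to renaming, and we call it the \emph{common part}.

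Every source with full support is connected, hence regular. Every pair is regular, with $C$ the connected component of the bipartite graph formed by the support. Two independent fair bits and their sum modulo two form a triple that is not regular.

Let $P$ be connected. Two letters of the $i$-th alphabet are \emph{twins} if they give the same conditional law of $X_{-i}$. Let $\bar X_i$ be the class of twins that contains $X_i$, i.e.\ the minimal sufficient statistic of $X_i$ for $X_{-i}$. The law $\bar P$ of $(\bar X_i)_{i\leq k}$ is the \emph{core} of $P$. The density of $P$ with respect to the product of its marginals depends on the classes only, so
\begin{equation}\label{eq:core}
P(x)=\bar P(\bar x)\prod_{i\leq k}\PP(X_i=x_i\,|\,\bar X_i=\bar x_i).
\end{equation}
The core is connected, and it is \emph{reduced}, which means that it has no distinct twins.

A \emph{prime} is a non-constant connected reduced source that is not a product of two non-constant sources. Primes are considered up to $\cong$. The factors of a connected reduced source are connected and reduced. Hence every core is a product of primes, possibly an empty one.

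\begin{pro}\label{pro:unique}
The factorization of a connected reduced source into primes is unique up to the order of the factors.
\end{pro}

This is a special case of Proposition \ref{pro:range} below. For a regular source $X$ and a prime $a$, we define the \emph{multiplicity}
$$m_a(X)=\sum_c\PP(C=c)\cdot\#\{\text{factors of }\bar P_c\text{ equal to }a\}.$$
For a regular source, $\bar X_i$ stands for the class of $X_i$ with respect to $P_C$, and $p_i=H(X_i|C,\bar X_i)$. By (\ref{eq:core}),
\begin{equation}\label{eq:profile}
H(X_I)=H(C)+\sum_a m_a(X)H(a_I)+\sum_{i\in I}p_i,\qquad I\neq\emptyset.
\end{equation}

\section{Asymptotic equivalence and isomorphism}
\label{sec:class}

Sources $X$ and $X'$ are \emph{asymptotically equivalent} if their blocks can be coupled so that
$$H\bigl(X_i^{(n)}\big|X_i'^{(n)}\bigr)+H\bigl(X_i'^{(n)}\big|X_i^{(n)}\bigr)=o(n),\qquad i\leq k.$$
This can be read in terms of encodings, since for finite-valued variables
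\begin{equation}\label{eq:advice}
H(S'|S)=o(n)\iff S'=f(S,M)\text{ for some }f\text{ and }M\text{ with }H(M)=o(n).
\end{equation}
Indeed, let $M$ be the rank of $S'$ in the order of decreasing conditional probability given $S$. Then $\EE\ln M\leq H(S'|S)$ and $H(M)\leq2\,\EE\ln M+1$.

In particular, $X$ and $X'$ are equivalent whenever some coordinate-wise encodings of $X^{(n)}$ change its entropy profile by $o(n)$ and produce $X'^{(n)}$ up to an expected number $o(n)$ of wrong letters.

The sources are \emph{coordinate-wise isomorphic} if there are measurable maps $\varphi_i$, commuting with the shift and invertible up to null sets, such that $(\varphi_i(\XX_i))_{i\leq k}$ has the law of $\XX'$.

\begin{thm}\label{thm:class}
For regular sources $X$ and $X'$, in particular for any two pairs, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $X$ and $X'$ are asymptotically equivalent,
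\item[(ii)] $X$ and $X'$ are coordinate-wise isomorphic,
\item[(iii)] $\vec H(X)=\vec H(X')$ and $m_a(X)=m_a(X')$ for every prime $a$.
\end{enumerate}
\end{thm}

The proof is given in the last section. Its substance is the implication from (i) to (iii). For $k=2$, condition (ii) is the subject of \cite{Mar81,Mar83}, and we claim no novelty for its equivalence with (iii) in that case. Proposition \ref{pro:unique} and (\ref{eq:profile}) give the following consequence.

\begin{cor}\label{cor:connected}
Two connected sources are asymptotically equivalent if and only if $\bar P\cong\bar P'$ and $H(X_i)=H(X'_i)$ for all $i$. Two connected reduced sources are asymptotically equivalent only if they differ by a renaming of the letters.
\end{cor}

Let us give two examples. First, let $X$ be a uniformly chosen incident pair of a point and a line in a projective plane of order $q$. This source is connected and reduced. Its entropy profile depends on $q$ only. So do the transition matrices of the walks point--line--point and line--point--line, and therefore their spectra. Nevertheless, two non-isomorphic planes of order $9$ give sources that are not asymptotically equivalent.

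Second, let $a$ be a prime. Let $X$ be the product of $a$ and a common fair bit. Let $X'$ consist of a common fair bit, accompanied by a sample of $a\otimes a$ if the bit is one and by nothing otherwise. Then $H(C)=\ln2$, $m_a=1$ and $p_i=0$ for both sources, so they are equivalent.

\section{Encodings at the optimal rate}
\label{sec:rate}

We now let the encoders use private randomness and change the length of the block. We say that $X$ \emph{simulates $X'$ at rate $r>0$} if, with $n'=\lfloor rn\rfloor$, the block $X'^{(n')}$ can be realized as
$$X_i'^{(n')}=f_i\bigl(X_i^{(n)},R_i,M\bigr),\qquad i\leq k.$$
Here all variables are finite-valued, $X^{(n)},R_1,\dots,R_k$ are independent, and $M$ is arbitrary with $H(M)=o(n)$. The variable $M$ may contain the transcript of a communication of length $o(n)$, or corrections of $o(n)$ wrong output letters.

The total correlation $T(X)=\sum_iH(X_i)-H(X)$ is the mutual information when $k=2$. It does not increase under coordinate-wise maps, so
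\begin{equation}\label{eq:dpi}
n'T(X')\leq T\Bigl(\bigl(X_i^{(n)},X_i'^{(n')}\bigr)_{i\leq k}\Bigr)\leq nT(X)+kH(M).
\end{equation}
This gives the data processing bound $rT(X')\leq T(X)$.

\begin{thm}\label{thm:rate}
Let $X$ and $X'$ be regular sources with common parts $C$ and $C'$, and let $r>0$ satisfy $T(X)=rT(X')$. Then $X$ simulates $X'$ at rate $r$ if and only if
\begin{equation}\label{eq:prop}
H(C)=rH(C')\qquad\text{and}\qquad m_a(X)=r\,m_a(X')\ \text{ for every prime }a.
\end{equation}
\end{thm}

This theorem is also proved in the last section.

\begin{cor}
Let $X$ and $X'$ be regular sources with positive total correlations, and let (\ref{eq:prop}) fail for $r=T(X)/T(X')$. Then the rates at which $X$ simulates $X'$ are bounded by a number strictly smaller than $r$.
\end{cor}

\begin{proof}
Otherwise there are achievable rates $r_l\leq r$ that tend to $r$. Let $l$ grow slowly with $n$ and put the missing $o(n)$ letters into $M$. This gives a simulation at rate $r$, contrary to Theorem \ref{thm:rate}.
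\end{proof}

\section{Encodings of finite range}
\label{sec:range}

This section contains two statements about exact product measures. A map between two products of at most countably many finite sets has \emph{finite range} if each output letter depends on finitely many input letters and each input letter is used by finitely many output letters.

The first statement says that an isomorphism of finite range only permutes the primes. Its metric part is a version of the refinement property of Cartesian products of graphs and metric spaces, see \cite{Sab60,Tar92}.

\begin{pro}\label{pro:range}
Let $(a_t)_{t\in V}$ and $(b_j)_{j\in V'}$ be at most countable families of primes. Let $F=(F_i)_{i\leq k}$ map $\bigotimes_ta_t$ to $\bigotimes_jb_j$, where $F_i$ is a bijection between the products of the $i$-th alphabets and both $F_i$ and $F_i^{-1}$ have finite range. Then there is a bijection $j\mapsto t(j)$ from $V'$ to $V$ such that the $j$-th output of $F$ depends on the input $t(j)$ only, and is a renaming $a_{t(j)}\cong b_j$.
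\end{pro}

\begin{proof}
Fix $i$. For a sequence $x$ of letters of the $i$-th coordinate, let $Q_x=\bigotimes_tQ_{t,x_t}$ be the conditional law of the other coordinates. Define $Q'$ in the same way for the second product. The bijection $(F_l)_{l\neq i}$ maps $Q_x$ to $Q'_{F_i(x)}$ for almost every $x$. The values of these two measures on a cylinder depend on finitely many letters of $x$, so this holds for every $x$.

For two letters $\alpha,\beta$ at the place $t$, put
$$\rho_t(\alpha,\beta)=-\ln\sum_y\sqrt{Q_{t,\alpha}(y)Q_{t,\beta}(y)}\in[0,\infty].$$
Let $d_t(\alpha,\beta)$ be the least sum of the values of $\rho_t$ along a chain of letters from $\alpha$ to $\beta$. It is positive for $\alpha\neq\beta$ because $a_t$ is reduced, and finite because $a_t$ is connected. So $d_t$ is a metric.

Let $E$ be the set of sequences that differ from a fixed one at finitely many places. Then $F_i$ maps $E$ onto a set $E'$ of the same kind. It preserves the Hellinger affinity of $Q_x$ and $Q_y$, hence the sum $\sum_t\rho_t(x_t,y_t)$. The infimum of the lengths of chains in $E$ with respect to this sum is $d(x,y)=\sum_td_t(x_t,y_t)$. Therefore $F_i:E\to E'$ is an isometry. In other words, $d$ is a sum of metrics over the input places, and also a sum of metrics over the output places.

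Fix $j$ and $t$. For $x,y\in E$, write $x\equiv y$ if $F_i(x)_j=F_i(y)_j$. Let $x\circ y$ be the sequence that agrees with $x$ at $t$ and with $y$ elsewhere. We claim that
\begin{equation}\label{eq:congr}
x\equiv\tilde x,\quad y\equiv\tilde y\qquad\Longrightarrow\qquad x\circ y\equiv\tilde x\circ\tilde y.
\end{equation}
Put
$$[x,\tilde x;u,\tilde u]=d(x,\tilde u)+d(\tilde x,u)-d(x,u)-d(\tilde x,\tilde u).$$
Summing over the output places, we see that $x\equiv\tilde x$ if and only if this bracket vanishes for all $u,\tilde u$ whose images differ at most at $j$. For the ``if'' part, give the images of $u,\tilde u$ the same $j$-th letters as the images of $x,\tilde x$.

Assume the left side of (\ref{eq:congr}). The point $z=\tilde x\circ x$ satisfies $d(x,z)+d(z,\tilde x)=d(x,\tilde x)$. The same equality must then hold at each output place, so $z\equiv x$. Likewise $y\circ\tilde y\equiv y$. Summing over the input places gives
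$$[x\circ y,\tilde x\circ\tilde y;u,\tilde u]=[x,\tilde x\circ x;u,\tilde u]+[y,y\circ\tilde y;u,\tilde u].$$
Both terms on the right vanish for $u,\tilde u$ as above, which proves (\ref{eq:congr}).

By (\ref{eq:congr}), the condition $x\circ z\equiv\tilde x\circ z$ does not depend on $z$. It is an equivalence on the letters at $t$, and we denote the class of $x_t$ by $g_i(x_t)$. In the same way, $z\circ x\equiv z\circ\tilde x$ defines a class $h_i(x)$, which depends on finitely many places other than $t$. Again by (\ref{eq:congr}), $x\equiv\tilde x$ implies that both classes agree. Conversely, if they agree, then $x\equiv\tilde x\circ x\equiv\tilde x$. So $F_i(x)_j$ is a renaming of the pair $(g_i(x_t),h_i(x))$. By the finite range, this extends from $E$ to all $x$.

Doing this for all $i$, we write $b_j$ as the product of the independent sources $(g_i)_i$ and $(h_i)_i$. One of them is constant, since $b_j$ is a prime. Hence the $j$-th output either does not depend on the place $t$, or depends on it alone. It is not constant, so it depends on exactly one place $t(j)$. The same argument for $F^{-1}$ gives a map $t\mapsto j(t)$. The output $j$ is a function of the output $j(t(j))$, so $j(t(j))=j$ by independence. Similarly $t(j(t))=t$, and the proposition follows.
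\end{proof}

The second statement is a variant of the Friedgut--Kalai--Naor theorem \cite{FKN02}. It will turn linear maps into maps of bounded range.

\begin{lem}\label{lem:sums}
For a finite non-empty set $\mathcal D\subset\RR$ and $p>0$, there is $\kappa\in(0,1]$ with the following property. Let $Z_t$ be finitely many independent centered variables with $\sum_t\Var Z_t\leq1$, each of which takes each of its values with probability at least $p$. Let $b\in\RR$ and $\delta=\EE\dist(b+\sum_tZ_t,\mathcal D)^2$. Then
$$\sum_{t:\ \Var Z_t<\kappa}\Var Z_t\leq\frac{4\delta}{\kappa}.$$
\end{lem}

\begin{proof}
Let $g>0$ be smaller than all distances between distinct points of $\mathcal D$, and let $32(3+1/p)\kappa\leq g^2$. Consider a partial sum $Z$ with variance $\sigma^2\leq2\kappa$. Fixing suitable values of the other summands, we find $b'$ with $\EE\dist(b'+Z,\mathcal D)^2\leq\delta$.

Let $W$ be the difference of two independent copies of $Z$. Then $\EE\dist(W,\mathcal D-\mathcal D)^2\leq4\delta$, and this distance equals $|W|$ when $|W|\leq g/2$. Since $Z_t^2\leq\Var Z_t/p$, we have $\EE W^4\leq(3+1/p)(2\sigma^2)^2$. Hence
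$$2\sigma^2=\EE W^2\leq4\delta+4g^{-2}\EE W^4\leq4\delta+\sigma^2,$$
that is, $\sigma^2\leq4\delta$.

If the sum in the statement is at most $2\kappa$, we are done. Otherwise some partial sum has variance in $[\kappa,2\kappa]$. Then $\kappa\leq4\delta$ and the claimed bound is at least one.
\end{proof}

\section{Proofs of main theorems}
\label{sec:proofs}

We use the following known facts. The divergence is denoted by $D$ and the Hamming distance by $d_H$. The Hilbert--Schmidt and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_1$.

\begin{itemize}
\item \emph{Marton's inequality} \cite{Mar86}. A law $\nu$ can be coupled with a product $\mu$ of $N$ laws so that $\EE d_H\leq\sqrt{ND(\nu\|\mu)/2}$.
\item \emph{Fano's inequality.} If two random blocks of length $O(n)$ over bounded alphabets satisfy $\EE d_H=o(n)$, then each has conditional entropy $o(n)$ given the other.
\item \emph{The Powers--St{\o}rmer inequality} \cite{PS70}. Positive semidefinite matrices satisfy $\|S^{1/2}-S'^{1/2}\|_2^2\leq\|S-S'\|_1$.
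\item \emph{Gaussian observations.} Let $v,z$ be vector-valued functions of a finite-valued variable $\xi$, and let $B$ be any variable. Let $O_s=sv+W_s$, where $W$ is a standard Brownian motion independent of $(\xi,B)$. Then
\begin{align}
\frac{d}{ds}I(\xi;O_s|B)&=\tfrac12\,\EE\bigl\|v-\EE[v|O_s,B]\bigr\|^2,\label{eq:immse}\\
\frac{d}{ds}\EE\bigl\|\EE[z|O_s,B]\bigr\|^2&=\EE\bigl\|\Cov(z,v|O_s,B)\bigr\|_2^2.\label{eq:filter}
\end{align}
The first identity is from \cite{GSV05}. The second is the It\^o isometry for the filtering equation $d\,\EE[z|O_s,B]=\Cov(z,v|O_s,B)\,d\hat W_s$, in which $\hat W$ is a Brownian motion, see \cite{Eld20,EM22}.
\end{itemize}

We need a setting that is stable under conditioning. For each $n$, let $\mu=\bigotimes_tP_t$ and $\mu'=\bigotimes_jP'_j$ be products of $O(n)$ sources from a fixed finite list. The indices $t$ and $j$ are called \emph{sites}, and $n$ is omitted from the notation. A \emph{link} between $\mu$ and $\mu'$ is a sequence of laws $\lambda$ of pairs $(\bX,\bX')$ such that, for some channels $L_i$ and $L'_i$ acting on whole blocks,
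\begin{equation}\label{eq:link}
\begin{aligned}
D\Bigl(\lambda\,\Big\|\,\mu(\mathbf x)\prod_iL_i(\mathbf x'_i|\mathbf x_i)\Bigr)&=o(n),\\
D\Bigl(\lambda\,\Big\|\,\mu'(\mathbf x')\prod_iL'_i(\mathbf x_i|\mathbf x'_i)\Bigr)&=o(n).
\end{aligned}
\end{equation}
The marginals of a link need not be $\mu$ and $\mu'$, but their divergences from $\mu$ and $\mu'$ are $o(n)$.

For any variable $O$ and any law $\nu$,
\begin{equation}\label{eq:cond}
\EE D(\lambda(\cdot|O)\|\nu)=D(\lambda\|\nu)+I(O;\bX,\bX').
\end{equation}
Suppose that $I(O;\bX,\bX')=o(n)$ and that a fixed number of non-negative variables have expectation $o(n)$. Averaging over $O$, we find a value for which $\lambda(\cdot|O)$ is again a link and all these variables have conditional expectation $o(n)$. We refer to this choice as \emph{fixing} $O$.

In the next two statements we work with one coordinate $i$. We denote the block $\bX_i$ simply by $X=(X_t)_t$ and the remaining coordinates by $Y$. We define $X'$ and $Y'$ likewise, and put $\xi=(X,X')$, $\eta=(Y,Y')$.

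Let $\pi_t$ be the $i$-th marginal of $P_t$. Let $K_t$ be the Markov kernel that samples $Y_t$ given $X_t$ and then a new $X_t$ given $Y_t$, both according to $P_t$. It is a positive semidefinite contraction on $L^2(\pi_t)$. If $P_t$ is connected, its eigenvalue $1$ is simple. Its range consists of the conditional expectations of functions of $Y_t$, so it separates exactly the letters that are not twins. Put $K=\bigotimes_tK_t$, and define $\pi'_j$, $K'_j$ and $K'$ in the same way.

A family $(F_j)$ of real functions of $X$ is \emph{local} if there is $R$, independent of $n$, such that $|F_j|\leq R$, each $F_j$ uses at most $R$ sites, and each site is used by at most $R$ of the functions.

\begin{lem}\label{lem:chain}
Let $\lambda$ be a link and let $m\geq1$ be fixed. Let $A$ be any variable jointly distributed with $\xi$. Let $\tilde X$ and $\tilde X'$ be obtained from $X$ and $X'$ by the kernels $K^m$ and $K'^m$, using randomness independent of $(A,\xi)$. The following estimates hold uniformly in $A$.
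\begin{enumerate}
\item[(a)] $I(A;\tilde X)=I(A;\tilde X')+o(n)$.
\item[(b)] Let $U,U'$ be letter-wise functions of $X,X'$ with $H(U|U')+H(U'|U)=o(n)$, and let $\tilde U,\tilde U'$ be the same functions of $\tilde X,\tilde X'$. Then $I(A;\tilde U)=I(A;\tilde U')+o(n)$.
\item[(c)] Let $\phi_j$ be uniformly bounded functions and let $(F_j)$ be local. If $\sum_j\EE|\phi_j(X'_j)-F_j(X)|=o(n)$, then $\sum_j\EE|K'_j\phi_j(X'_j)-KF_j(X)|=o(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
Under the first reference measure in (\ref{eq:link}), the law of $\eta$ given $\xi$ depends on $X$ only, and its $Y$-marginal is $\mu(Y|X)$. Symmetrically, the law of $X$ given $\eta$ is $\mu(X|Y)$. By the chain rule, the three quantities
\begin{equation}\label{eq:three}
\EE D\bigl(\lambda(Y|\xi)\|\mu(Y|X)\bigr),\qquad\EE D\bigl(\lambda(X|\eta)\|\mu(X|Y)\bigr),\qquad I(X';\eta|X)
\end{equation}
are $o(n)$. The same holds with the two sides exchanged.

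Consider the Markov chain $\xi=\xi^{[0]},\eta^{[1]},\xi^{[1]},\dots,\eta^{[m]},\xi^{[m]}$ in which any two neighbours have the law of $(\xi,\eta)$. Take it conditionally independent of $A$ given $\xi$. Then
$$0\leq I(A;\xi^{[m]})-I(A;X^{[m]})\leq I(\eta^{[m]};X'^{[m]}|X^{[m]})=o(n).$$
By symmetry, $I(A;X^{[m]})=I(A;X'^{[m]})+o(n)$. Under the assumption of (b), also $I(A;U^{[m]})=I(A;U'^{[m]})+o(n)$, because $\xi^{[m]}$ has the law of $\xi$.

Compare the law of $(Y^{[1]},X^{[1]},\dots,Y^{[m]},X^{[m]})$ given $\xi$ with the chain that starts at $X$ and uses the kernels $\mu(Y|X)$ and $\mu(X|Y)$. The chain rule splits the mean divergence into $2m$ terms. By convexity, a term can only grow if we condition on the whole past of the chain of the $\xi$'s and $\eta$'s. It then becomes one of the first two quantities in (\ref{eq:three}). Thus
$$\EE D\bigl(\law(X^{[m]}|\xi)\,\|\,K^m(X,\cdot)\bigr)=o(n).$$
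The measure $K^m(X,\cdot)$ is a product. By Marton's inequality, applied conditionally on $\xi$, we can realize $\tilde X$ so that $\EE d_H(X^{[m]},\tilde X)=o(n)$. The same holds for $\tilde X'$. Now (a) and (b) follow from Fano's inequality.

For (c), take $m=1$, apply the assumption to $\xi^{[1]}$, and condition on $\xi$. This gives
$$\sum_j\EE\Bigl|\EE\bigl[\phi_j(X_j'^{[1]})\big|\xi\bigr]-\EE\bigl[F_j(X^{[1]})\big|\xi\bigr]\Bigr|=o(n).$$
By locality, replacing $X'^{[1]}$ and $X^{[1]}$ by $\tilde X'$ and $\tilde X$ changes the sum by $o(n)$.
\end{proof}

We come to the main step. Assume that all $P_t$ and $P'_j$ are connected, and fix $\theta\in(0,1)$. Let $\uc_t\subset L^2(\pi_t)$ be a $K_t$-invariant algebra that contains all eigenfunctions with eigenvalues larger than $\theta$, including the constants. It is the algebra of functions of some function $U_t$ of $X_t$. Its orthogonal complement is $K_t$-invariant too.

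Let $v_t$ be the vector, possibly empty, formed by an orthonormal basis of the $\theta$-eigenspace within this complement. We choose $\uc_t$ and $v_t$ to depend on $P_t$ only. Put $U=(U_t)_t$, and let $v=v(X)$ be the concatenation of the vectors $v_t(X_t)$. Let $\uc'_j$, $U'$ and $v'$ be objects of the same kind on the other side, with the same $\theta$.

\begin{pro}\label{pro:linear}
In this situation, let $\lambda$ be a link with $H(U|U')+H(U'|U)=o(n)$. Then there are a variable $O$ with $I(O;\bX,\bX')=o(n)$, vectors $b(O)$, and matrices $\Lambda(O)$ of operator norm at most one, such that
$$\EE\|v'-\Lambda(O)v-b(O)\|^2=o(n).$$
\end{pro}

\begin{proof}
We first show that whatever predicts $v$ predicts $v'$ about as well. We use the notation of Lemma \ref{lem:chain}. The symbol $\varepsilon_m$ stands for numbers that tend to zero as $m\to\infty$ and do not depend on $n$ or $A$. Put
$$\Delta(A)=\EE D\Bigl(\law(\tilde X|\tilde U,A)\,\Big\|\,\bigotimes_t\pi_t(\cdot|\tilde U_t)\Bigr).$$
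For constant $A$, this is at most $D(\law(X)\|\bigotimes_t\pi_t)=o(n)$. For general $A$, it exceeds that value by $I(A;\tilde X)-I(A;\tilde U)$. So Lemma \ref{lem:chain} gives, for each fixed $m$,
\begin{equation}\label{eq:delta}
\Delta(A)=\Delta'(A)+o(n),
\end{equation}
where $\Delta'$ is the same quantity for the other side.

We expand $\Delta(A)$ by the chain rule over the sites. Let $B_t=(A,\tilde X_{<t},\tilde U_{>t})$. Let $f$ be the density of the law of $X_t$ given $B_t$ with respect to $\pi_t$. It is bounded by a constant. Given $B_t$, the density of $\tilde X_t$ is $K_t^mf=g+h$, where $g\in\uc_t$ and $h\perp\uc_t$. As $m\to\infty$, the spectral decomposition gives, uniformly,
$$g=1+o(1),\qquad h=\theta^m\bigl\langle\EE[v_t|B_t],v_t(\cdot)\bigr\rangle+o(\theta^m).$$
The $t$-th term of the chain rule is the expectation of
$$\int(g+h)\ln\Bigl(1+\frac hg\Bigr)d\pi_t=\frac{\theta^{2m}}2\Bigl(\|\EE[v_t|B_t]\|^2+o(1)\Bigr),$$
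where we used $\int h\,d\pi_t=0$. The variable $B_t$ determines $A$ and is determined by $(A,\tilde X)$. Hence
$$\EE\|\EE[v|A]\|^2-\varepsilon_mn\leq2\theta^{-2m}\Delta(A)\leq\EE\|\EE[v|A,\tilde X]\|^2+\varepsilon_mn.$$
Together with the same bounds for $\Delta'$ and with (\ref{eq:delta}), this gives, uniformly in $A$,
\begin{equation}\label{eq:predict}
\EE\|\EE[v|A]\|^2\leq\EE\|\EE[v'|A,\tilde X']\|^2+\varepsilon_mn+o(n).
\end{equation}
Moreover, the additional observation $\tilde X'$ is weak:
\begin{equation}\label{eq:weak}
I(\xi;\tilde X')\leq\sum_j\max_xD\bigl(K_j'^m(x,\cdot)\|\pi'_j\bigr)\leq\varepsilon_mn.
\end{equation}

Now we choose $A$. Let $O_s=sv+W_s$ and $O'_{s'}=s'v'+W'_{s'}$, with two Brownian motions independent of each other and of everything else. Put $A=(O_s,O'_{s'})$ and
$$G(s,s')=\EE\|\EE[v|A]\|^2,\qquad G'(s,s')=\EE\|\EE[v'|A]\|^2.$$
By (\ref{eq:immse}), for every $s$,
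\begin{align*}
\int_0^1\Bigl(\EE\|\EE[v'|A,\tilde X']\|^2-G'\Bigr)ds'
&=2I(\xi;O'_1|O_s)-2I(\xi;O'_1|O_s,\tilde X')\\
&\leq2I(\xi;\tilde X'),
\end{align*}
and the integrand is non-negative. By (\ref{eq:predict}) and (\ref{eq:weak}), the integral of $(G-G')^+$ over the unit square is at most $\varepsilon_mn+o(n)$. This integral does not depend on $m$, so it is $o(n)$. By symmetry,
\begin{equation}\label{eq:GG}
\int_0^1\!\!\int_0^1|G-G'|\,ds\,ds'=o(n).
\end{equation}

Next we differentiate. By (\ref{eq:filter}), we have $(\partial_s-\partial_{s'})(G-G')=\EE\,\Gamma$, where
$$\Gamma=\|\Cov(v,v|A)\|_2^2+\|\Cov(v',v'|A)\|_2^2-2\|\Cov(v,v'|A)\|_2^2.$$
For a given value of $A$, let $\Phi$ be the operator that sends a vector $u$ to the function $\langle u,v-\EE[v|A]\rangle$ in $L^2(\law(\xi|A))$. Define $\Phi'$ in the same way from $v'$, and put $S=\Phi\Phi^*$, $S'=\Phi'\Phi'^*$. The three covariance matrices are $\Phi^*\Phi$, $\Phi'^*\Phi'$ and $\Phi^*\Phi'$. Therefore
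$$\Gamma=\|S-S'\|_2^2.$$

Let $\chi$ be a smooth probability density with compact support in $(0,\delta)^2$. Integration by parts and (\ref{eq:GG}) give $\iint\chi\,\EE\Gamma=o(n)$, for every fixed $\delta\leq1$. Letting $\delta$ decrease slowly with $n$, we find $s,s'\to0$ for which $\EE\Gamma=o(n)$. Let $O$ be the corresponding $A$. By (\ref{eq:immse}),
$$I(O;\bX,\bX')=I(O;\xi)\leq\tfrac12\bigl(s\,\EE\|v\|^2+s'\,\EE\|v'\|^2\bigr)=o(n).$$

The rank of $S-S'$ is $O(n)$, so the Powers--St{\o}rmer and Cauchy--Schwarz inequalities yield
$$\EE\|S^{1/2}-S'^{1/2}\|_2^2\leq\EE\|S-S'\|_1\leq\sqrt{O(n)\,\EE\Gamma}=o(n).$$
Take the polar decompositions $\Phi=S^{1/2}J$ and $\Phi'=S'^{1/2}J'$. Here $J,J'$ are partial isometries and $\Phi J^*=S^{1/2}$. Put $\Lambda=J'^*J$. Then
$$\Phi'-\Phi\Lambda^*=(S'^{1/2}-S^{1/2})J'.$$
The squared Hilbert--Schmidt norm of the left side is the conditional expectation of $\|v'-\Lambda v-b\|^2$ given $O$, where $b=\EE[v'-\Lambda v|O]$. This finishes the proof.
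\end{proof}

We call a map between blocks local if the indicators of its output letters form a local family. We write $\bar\bX_i$ for the block obtained from $\bX_i$ by replacing each letter by its class of twins.

\begin{pro}\label{pro:local}
Let $\mu$ and $\mu'$ be products of connected sources that admit a link. Then there are a link between them and local maps $F_i$, $G_i$, $i\leq k$, such that
$$\EE d_H\bigl(\bar\bX'_i,F_i(\bar\bX_i)\bigr)+\EE d_H\bigl(\bar\bX_i,G_i(\bar\bX'_i)\bigr)=o(n).$$
\end{pro}

\begin{proof}
We treat the coordinates one after another. The link is changed a bounded number of times, always by fixing a variable $O$, and we do it so that all estimates obtained earlier are kept.

Fix $i$. Let $\theta_1>\dots>\theta_N$ be all eigenvalues in $(0,1)$ of the kernels of the sources in our finite list. For $0\leq l\leq N$, let $\uc^l_t$ be the smallest $K_t$-invariant algebra that contains the constants and all eigenfunctions with eigenvalues $\theta_1,\dots,\theta_l$. Let $U^l$ be the corresponding letter-wise function of $X$. Define $\uc_j'^l$ and $U'^l$ likewise. The algebra generated by the range of $K_t$ is $K_t$-invariant, so $U^N=\bar\bX_i$ and $U'^N=\bar\bX'_i$.

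Call a uniformly bounded family $(\phi_j)$ \emph{readable from $U^l$} if there is a local family $(F_j)$ of functions of $U^l$ with
$$\sum_j\EE|\phi_j(X'_j)-F_j|=o(n).$$
Readable families are closed under sums, products, and multiplication by bounded scalars that depend on $j$. By Lemma \ref{lem:chain}(c), they are also closed under $(\phi_j)\mapsto(K'_j\phi_j)$, since $KF_j$ is again a function of $U^l$ at the same sites.

We prove by induction on $l$ that, for a suitable link, every bounded family with $\phi_j\in\uc_j'^l$ is readable from $U^l$, and that the same holds with the sides exchanged. By linearity, it suffices to read the indicators of the values of $U_j'^l$, so this is a bounded number of estimates. Choosing at each site the value with the largest approximate indicator, we get local maps that compute $U'^l$ from $U^l$, and conversely, with $o(n)$ expected errors. For $l=N$ this is the proposition.

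The case $l=0$ is trivial. Assume the claim for some $l<N$. By Fano's inequality, Proposition \ref{pro:linear} applies to $U^l$, $U'^l$ and $\theta=\theta_{l+1}$. After fixing $O$, we have a deterministic contraction $\Lambda$ and a vector $b$ with $\EE\|v'-\Lambda v(X)-b\|^2=o(n)$. By Marton's inequality, we can couple $X$ with a block $X^*$ of law $\bigotimes_t\pi_t$ so that $\EE d_H(X,X^*)=o(n)$. Since $\Lambda$ is a contraction,
\begin{equation}\label{eq:star}
\EE\|v'-\Lambda v(X^*)-b\|^2=o(n).
\end{equation}

The entries $v'_e$ of $v'$ take values in a fixed finite set $\mathcal D$. Let $\Lambda_{et}$ be the part of the row $e$ that belongs to the site $t$. For fixed $e$, the variables $\langle\Lambda_{et},v_t(X^*_t)\rangle$ are independent and centered. Their variances are $\|\Lambda_{et}\|^2$, with sum at most one. Let $\kappa$ be given by Lemma \ref{lem:sums}, and let $\Lambda^0$ arise from $\Lambda$ by erasing all parts with $\|\Lambda_{et}\|^2<\kappa$. We apply the lemma to each row and sum. By (\ref{eq:star}),
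$$\EE\|(\Lambda-\Lambda^0)v(X^*)\|^2=\|\Lambda-\Lambda^0\|_2^2=o(n).$$

Let $F_e(x)$ be a point of $\mathcal D$ nearest to $b_e+(\Lambda^0v(x))_e$. The rows and columns of $\Lambda$ have norms at most one. So a row of $\Lambda^0$ uses at most $1/\kappa$ sites, and the site $t$ is used by at most $\dim(v_t)/\kappa$ rows. Thus $(F_e)$ is a local family of functions of $U^{l+1}$. We have $\sum_e\EE|v'_e-F_e(X^*)|=o(n)$, and by locality $X^*$ can be replaced by $X$.

Hence the components of the $v'_j$ are readable from $U^{l+1}$. So are the bounded families in $\uc_j'^l$. The algebra $\uc_j'^{l+1}$ is spanned by functions obtained from these by a bounded number of products and applications of $K'_j$. So all its bounded families are readable. The same argument with the sides exchanged completes the induction.
\end{proof}

\begin{pro}\label{pro:count}
Let $\mu$ and $\mu'$ be products of connected sources that admit a link. For every prime $a$, the numbers of factors equal to $a$ in $\bigotimes_t\bar P_t$ and in $\bigotimes_j\bar P'_j$ differ by $o(n)$.
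\end{pro}

\begin{proof}
Split all cores into primes and regard each prime factor as a separate site. The maps $F=(F_i)$ and $G=(G_i)$ from Proposition \ref{pro:local} stay local. By Marton's inequality, the two sides of the link can be changed at an expected number $o(n)$ of sites so that they get the exact product laws. By locality, we obtain a coupling $(\omega,\omega')$ of the two products of primes with
\begin{equation}\label{eq:errors}
\sum_j\PP\bigl(\omega'_j\neq F(\omega)_j\bigr)+\sum_t\PP\bigl(\omega_t\neq G(\omega')_t\bigr)=o(n).
\end{equation}

Call $t$ and $j$ \emph{matched} if $F(\cdot)_j$ depends only on the site $t$, $G(\cdot)_t$ depends only on the site $j$, and these two maps are mutually inverse renamings of the primes at $t$ and $j$. A site is matched with at most one site. So it suffices to show that only $o(n)$ sites are unmatched.

Join $t$ and $j$ by an edge if $F(\cdot)_j$ uses $t$ or $G(\cdot)_t$ uses $j$. This graph has bounded degrees. Suppose that a positive proportion of $n$ sites are unmatched, along a subsequence. By (\ref{eq:errors}) and averaging, we can choose an unmatched site and a radius tending to infinity such that the error probabilities in the ball around this site have a sum tending to zero.

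There are finitely many balls of a given radius, up to isomorphism, even when they are labelled by the primes and by the rules of $F$ and $G$. Along a further subsequence, the labelled balls of each radius stabilize and the couplings converge weakly. The limit consists of two at most countable products of primes, coordinate-wise maps $F$ and $G$ of finite range, and a coupling with $\omega'=F(\omega)$ and $\omega=G(\omega')$ almost surely.

The law of each coordinate has full support, so the continuous maps $F_i$ and $G_i$ are mutually inverse everywhere. By Proposition \ref{pro:range}, the centre is matched in the limit. This property is determined by the labelled ball of radius two, which is a contradiction.
\end{proof}

From now on, $X$ and $X'$ again denote sources.

\begin{pro}\label{pro:invariants}
Let $X$ and $X'$ be regular, $r>0$ and $n'=\lfloor rn\rfloor$. If some couplings of $X^{(n)}$ and $X'^{(n')}$ form a link, then (\ref{eq:prop}) holds.
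\end{pro}

\begin{proof}
Let $\bC=C^{(n)}$ and $\bC'=C'^{(n')}$. We use Lemma \ref{lem:chain} for $i=1$. The kernel $K_t$ preserves the common part. Since each $P_c$ is connected, $K_t^m(x,\cdot)$ converges to the first marginal of $P_c$, where $c$ is the common part of $x$. Hence
$$0\leq I(A;\tilde X)-I(A;\bC)\leq I(\xi;\tilde X|\bC)\leq\varepsilon_mn,$$
and the same holds on the other side. Lemma \ref{lem:chain}(a) gives $I(A;\bC)=I(A;\bC')+o(n)$. Taking $A=\bC$ and $A=\bC'$, we get
$$H(\bC|\bC')+H(\bC'|\bC)=o(n).$$
In particular, $H(C)=rH(C')$.

Condition both measures in the first line of (\ref{eq:link}) on $\bC=(c_t)_t$. This replaces $\mu$ by $\bigotimes_tP_{c_t}$ and does not increase the mean divergence. By (\ref{eq:cond}), conditioning $\lambda$ further on $\bC'$ adds $H(\bC'|\bC)=o(n)$. The second line is treated symmetrically.

By Markov's inequality and the law of large numbers, we can choose values $(c_t)$ and $(c'_j)$ for which both divergences are $o(n)$ and the frequencies of the letters converge to the laws of $C$ and $C'$. We obtain a link between $\bigotimes_tP_{c_t}$ and $\bigotimes_jP'_{c'_j}$. These are products of connected sources. Their cores contain a prime $a$ with multiplicities $nm_a(X)+o(n)$ and $n'm_a(X')+o(n)$. Proposition \ref{pro:count} concludes the proof.
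\end{proof}

For the constructions, we fix a factorization of each $\bar P_c$. A sequence of common letters then determines finitely many \emph{slots} at each time, one for each prime factor. Given the common letters, the contents of the slots are independent, and the content of a slot of type $a$ has the law $a$. The $i$-th encoder knows the slots and the $i$-th coordinates of their contents.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\lambda$ be a coupling of $\bX=X^{(n)}$ and $\bX'=X'^{(n')}$, and let $L_i$ be the conditional law of $\bX'_i$ given $\bX_i$. The first divergence in (\ref{eq:link}) is then equal to
\begin{equation}\label{eq:T}
\sum_iH(\bX'_i|\bX_i)-H(\bX'|\bX)=T\bigl((\bX_i,\bX'_i)_{i\leq k}\bigr)-nT(X),
\end{equation}
and the second has the symmetric form. If $X$ simulates $X'$ at rate $r$ and $T(X)=rT(X')$, both are $o(n)$ by (\ref{eq:dpi}). Proposition \ref{pro:invariants} gives (\ref{eq:prop}).

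Conversely, assume (\ref{eq:prop}). Represent the laws of $\bC=C^{(n)}$ and $\bC'=C'^{(n')}$ by two partitions of $[0,1]$ into intervals, and couple them by one uniform point. In both partitions, the typical intervals have length $e^{-nH(C)+o(n)}$ and total length $1-o(1)$. A typical interval meets $e^{o(n)}$ typical intervals of the other partition. So $H(\bC'|\bC)=o(n)$.

Draw $X^{(n)}$ given $\bC$, conditionally independently of $\bC'$. For each prime, copy the contents of its slots, in their order, to the slots of the same type determined by $\bC'$. By (\ref{eq:prop}), the expected number of the latter slots that remain empty is $o(n)$. Fill them with fresh samples.

Let $M$ consist of these samples and of the variable from (\ref{eq:advice}) that describes $\bC'$ given $\bC$. Then $H(M)=o(n)$. The $i$-th encoder can compute $\bC'$ and $\bar X_i'^{(n')}$, and these variables have the required joint law. It finishes by applying the channel from (\ref{eq:core}), using its private randomness.
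\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Assume (i). The entropy profiles are clearly equal. By (\ref{eq:T}), the couplings form a link, and Proposition \ref{pro:invariants} with $r=1$ gives (iii).

Assume (ii). Each $\varphi_i$ and its inverse can be approximated by codes with finite windows and arbitrarily small error probability per letter. Fano's inequality gives (i).

Assume (iii). Formula (\ref{eq:profile}) for $I=\{1\},\{2\},\{1,2\}$ gives $H(C)=H(C')$. The same formula for singletons then gives $p_i=p'_i$ for all $i$.

We use Thouvenot's relative isomorphism theorem \cite{Tho75a}, see also \cite{Kie84}, in the following form. If $\bar S$ is a letter-wise function of a finite-valued i.i.d.\ process $S$, then there is an i.i.d.\ process $N$, a stationary coding of $S$ independent of $\bar S$, such that $S$ is a stationary coding of $(\bar S,N)$.

Apply it to $\XX_i$ and the process of the pairs $(C,\bar X_i)$. We get processes $N_i$ of entropy $p_i$. By (\ref{eq:core}), the processes $\XX_i$ are conditionally independent given the whole process $(C,\bar X)$, and the conditional law of $\XX_i$ depends on the process $(C,\bar X_i)$ only. So $N_1,\dots,N_k$ and the process $(C,\bar X)$ are mutually independent. The same holds for $X'$.

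By Ornstein's theorem \cite{Orn70}, i.i.d.\ processes of equal entropy are isomorphic. So the $i$-th encoder can recode $N_i$ invertibly into $N'_i$. All encoders can also recode the process $C$ into the process $C'$, by one and the same isomorphism.

It remains to move the contents of the slots. Fix a prime $a$. The old and the new slots of type $a$ are stationary functions of the common process, with the same mean number $m_a(X)$ per unit of time. In the rounds $d=0,1,-1,2,-2,\dots$, match the free old slots at each time $t$ with the free new slots at time $t+d$, as many as possible and in their order.

The old and the new slots that are never matched have the same mean number. If it were positive, both kinds would occur almost surely by ergodicity. They would occur at some distance $d$, which is impossible after the round $d$. So the matching is almost surely a bijection. It commutes with the shift and is known to all encoders.

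Moving the contents along these matchings transforms the process $(C,\bar X)$ into a process with the law of $(C',\bar X')$. The transformation is coordinate-wise and invertible. Together with the recoding of the $N_i$, it gives (ii).
\end{proof}

\end{document}
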